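# The Hardness of Reasoning about Causal Diagrams with Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of reasoning about binary variables whose causal diagram, with directed and bidirected edges, is part of the input. Bidirected edges are commonly read either as correlated errors or as independent latent variables, one for each bidirected clique.

With correlated errors, we show that deciding whether a diagram can produce an explicitly listed probability table is complete for succ∃ℝ, the succinct existential theory of the reals. So is deciding whether the diagram and the table leave a causal effect undetermined. The tables may contain zeros, but the inputs contain no circuits, formulas or summation operators.

We then show that satisfiability of probabilistic and interventional formulas with summation under a given diagram is complete for nondeterministic *doubly* exponential time. The machine model is the Turing machine for latent variables and the real RAM for correlated errors.

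Finally, for latent variables, we show that distinguishing compatible tables from tables at total variation distance 0.99 from every model is NEXP-hard under quasi-polynomial reductions. Unconditionally, it takes time doubly exponential in a power of the number of variables.

## 1 Introduction

Causal inference usually starts from a diagram and a distribution. Directed edges of the diagram stand for direct influence, and bidirected edges for unobserved confounding [Pearl, 2009]. One asks whether the diagram can have produced the distribution, and what the two imply about interventions.

Van der Zander, Bläser, and Liśkiewicz [2023] approach such tasks through languages of polynomial inequalities over probabilities, with a summation operator. They prove that satisfiability is complete for a new class, succ∃ℝ, which lies between NEXP and EXPSPACE. They motivate the languages by encoding a directed graph as a formula, and they predict that the class has further natural complete problems. This suggests two questions. Does the hardness come from the compact notation, or is it already present in a diagram and a table? And what does reasoning cost when the given diagram has bidirected edges?

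The answers depend on the meaning of these edges. In an *error model*, every variable has its own error term, and groups of errors with no bidirected edge between them are independent. In a *latent model*, all dependence among the errors comes from mutually independent hidden variables, each acting on a bidirected clique. Zhao [2025] calls these the noise expansion and the clique expansion, and argues that the first should be the default. The readings differ. For the cycle
$$X_1\leftrightarrow X_2\leftrightarrow X_3\leftrightarrow X_4\leftrightarrow X_1,$$
error models impose only $X_1\perp X_3$ and $X_2\perp X_4$, whereas latent models impose further constraints of Bell type [Fritz, 2012].

**Our Contribution.** All observed variables in this paper are binary, and their number $n$ is part of the input. A *table* lists all $2^n$ probabilities of a distribution as rational numbers, zeros allowed. The problem $\mathrm{Compat}^{\rm err}$ asks whether some error model of a given diagram induces a given table.

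**Theorem 1.1 (Main).**

1. $\mathrm{Compat}^{\rm err}$ is succ∃ℝ-complete.
2. Given a diagram, a table and variables $X,Y$, it is succ∃ℝ-complete to decide whether two error models inducing the table disagree on $\mathbb P(Y{=}1\mid do(X{=}1))$. For each fixed $\varepsilon=2^{-r}$ with integer $r\ge2$, this holds even if the set of attainable values is promised to be $\{\varepsilon\}$ or $\{\varepsilon,1-\varepsilon\}$.

Thus succ∃ℝ is the exact complexity of a basic problem of causal inference whose input is written out in full. It is known that $\exists\mathbb R\ne$ succ∃ℝ [Bläser et al., 2024]. Hence no polynomial-time algorithm can translate instances of $\mathrm{Compat}^{\rm err}$ into equivalent systems of polynomial inequalities.

Our second result concerns the probabilistic language $\mathcal L_{prob}$ and the interventional language $\mathcal L_{interven}$ of van der Zander et al. We write 2NEXP for nondeterministic time $2^{2^{\rm poly}}$ and $\mathrm{2NEXP}_{\rm real}$ for its real analogue.

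**Theorem 1.2.** Let the input be a diagram and a formula of $\mathcal L_{prob}$, or a diagram and a formula of $\mathcal L_{interven}$.

1. Deciding whether some latent model of the diagram satisfies the formula is 2NEXP-complete.
2. Deciding whether some error model does is $\mathrm{2NEXP}_{\rm real}$-complete, and is not in succ∃ℝ.

So bidirected edges cost a whole exponential. For error models, no polynomial-time translation can absorb the diagram into the formula while preserving satisfiability. For latent models, such a translation would imply 2NEXP = EXPSPACE.

These two theorems concern exact equalities. For latent models, we prove that even a very crude test of fit is intractable.

**Theorem 1.3.** Fix $\varepsilon\in(0,1)$. Given a diagram on $n$ variables and a table $P$, it is NEXP-hard under quasi-polynomial-time reductions to distinguish the following cases:

- *Yes:* some latent model of the diagram induces $P$.
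- *No:* every latent model induces a distribution at total variation distance at least $1-\varepsilon$ from $P$.

Moreover, there is a $\gamma>0$ such that no algorithm, even a nondeterministic one, solves this problem in time $2^{2^{n^\gamma}}$ times a polynomial in the input length.

The results are summarized below.

| Input besides the diagram | Error models | Latent models |
|---|---|---|
| table | succ∃ℝ-complete | in NEXP |
| table, distance $0$ or $\ge1-\varepsilon$ | left open | NEXP-hard (quasi-polynomial reductions) |
| formula with summation | $\mathrm{2NEXP}_{\rm real}$-complete | 2NEXP-complete |

The proofs rest on two observations. First, $k$ missing bidirected edges can force $2^k$ hidden bits to be mutually independent. Second, a table over logarithmically many variables can certify any Boolean relation among these bits without revealing their joint distribution. Theorem 1.3 also needs a proof system for NEXP whose provers see only polylogarithmically many different subsets of a family of independent sources.

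**Previous Work on the Hardness of Causal Reasoning.** Without summation, satisfiability is NP-complete for linear terms [Fagin et al., 1990] and $\exists\mathbb R$-complete for polynomial terms [Mossé et al., 2022]. Ibeling et al. [2024] extend the succ∃ℝ-completeness for languages with summation to counterfactuals. Bläser et al. [2024] characterize the class by real RAMs and give further complete problems from logic, including model checking for probabilistic independence logic.

Closest to Theorem 1.2 is the work of Bläser et al. [2025]. They add a directed acyclic graph to the input and assume independent errors. In that setting the complexity for polynomial terms with summation does not increase.

For latent models, the hidden variables can be taken to have finite ranges [Rosset et al., 2018; Zhang et al., 2022]. Compatibility and sharp bounds can therefore be computed by quantifier elimination or polynomial programming [Geiger and Meek, 1999; Duarte et al., 2024]. NP-hardness results for related problems go back to Pitowsky [1991]; see also Zaffalon et al. [2020].

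We use several known ideas. Representing real unknowns by conditional probabilities and arithmetizing circuits inside formulas follow van der Zander et al. [2023]. Our tables are built on the zero-knowledge proof for 3-colorability [Goldreich et al., 1991], with separated provers [Ben-Or et al., 1988]. The recursion behind Theorem 1.3 is in the spirit of proof composition [Arora and Safra, 1998], and its games generalize the free games of Aaronson et al. [2014].

**Structure of the Paper.** Section 2 gives definitions and Section 3 the upper bounds. Section 4 introduces an intermediate problem and translates it into diagrams and tables. Sections 5, 6 and 7 prove the three theorems. Two proofs needed in Section 7 are in the appendix.

## 2 Preliminaries

**Diagrams and Models.** A *diagram* $\mathcal G$ has nodes $X_1,\dots,X_n$, directed edges forming no cycle, and bidirected edges. A model of $\mathcal G$ consists of jointly distributed errors $U_1,\dots,U_n$, with arbitrary ranges, and measurable equations
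$$X_i=F_i(\mathit{pa}_i,U_i)\in\{0,1\},$$
where $\mathit{pa}_i$ denotes the values of the parents of $X_i$. An intervention replaces some of the equations by constants.

The model is an **error model** if $U_I\perp U_J$ for all disjoint node sets $I,J$ with no bidirected edge between them.

It is a **latent model** if there are mutually independent *sources* $\lambda_K$, one for each nonempty bidirected clique $K$, such that $U_i$ is a function of the $\lambda_K$ with $X_i\in K$. Single nodes count as cliques. Several independent sources on the same clique can be merged into one. Every latent model is an error model, because no clique meets two sets $I,J$ as above.

**Languages.** A primitive of $\mathcal L_{prob}$ is the probability, possibly conditional, of a Boolean combination of events $X=x$. Here $x$ is a constant or a dummy variable. In $\mathcal L_{interven}$, the probability may be taken after an intervention. Terms are built from primitives by addition, multiplication and sums $\sum_x$ over $x\in\{0,1\}$. Formulas are Boolean combinations of inequalities between terms, with all dummy variables bound. A satisfying model must make all conditional probabilities in the formula defined. Our lower bounds use no conditional probabilities.

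**Complexity Notation.** ETR is the set of true existential sentences over the ordered field of real numbers. We use the following two results.

**Fact 2.1** [Bläser et al., 2024, Lemma 2]. succ∃ℝ is nondeterministic exponential time on the real RAM. Consequently, it consists of the problems that reduce to ETR in time $2^{\rm poly}$.

Accordingly, we define $\mathrm{2NEXP}_{\rm real}$ as the class of problems that reduce to ETR in time $2^{2^{\rm poly}}$.

**Fact 2.2** [van der Zander et al., 2023, Lemma 6.4]. The following problem is succ∃ℝ-complete. Given circuits $C_0,\dots,C_6:\{0,1\}^M\to\{0,1\}^N$, decide whether there are numbers $x_e\in[-\frac18,\frac18]$, for $e\in\{0,1\}^N$, such that for all $j$
$$x_{C_0(j)}=\tfrac18,\qquad x_{C_1(j)}+x_{C_2(j)}=x_{C_3(j)},\qquad x_{C_4(j)}\,x_{C_5(j)}=x_{C_6(j)}.\tag{1}$$

We write $[\,\cdot\,]$ for the indicator of a condition. Logarithms are to base 2.

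## 3 Upper Bounds

**Proposition 3.1.** Both problems of Theorem 1.1 are in succ∃ℝ. Satisfiability of $\mathcal L_{interven}$ in error models of a given diagram is in $\mathrm{2NEXP}_{\rm real}$.

*Proof.* Replace each $U_i$ by the response function $F_i(\cdot,U_i)$, as in Balke and Pearl [1994]. This preserves all interventional distributions. It also preserves the required independences, since the new error is a function of the old one.

The tuple of new errors has at most $2^{n2^n}$ values. Introduce a nonnegative unknown for the probability of each value, and require the sum to be one. Each of the at most $3^n$ independence statements is a family of quadratic equations. Each observational or interventional probability is a sum of unknowns. This describes all error models by a system that can be written in time $2^{O(n2^n)}$.

A table has length at least $2^n$. Equating the observational probabilities with its entries is therefore an exponential-time reduction to ETR, and Fact 2.1 applies. For Theorem 1.1(2), take two copies of the system and require different effects.

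For a formula, expand all sums and introduce one more unknown for each conditional probability. This gives a doubly exponential reduction to ETR. ∎

**Proposition 3.2.** Satisfiability of $\mathcal L_{interven}$ in latent models of a given diagram is in 2NEXP. Deciding whether a latent model induces a given table is in NEXP.

*Proof.* We use the argument of Rosset et al. [2018]. Let $\Phi$ be the vector of the probabilities of all outcomes under all interventions. It has at most $6^n$ entries.

For any one source, $\Phi$ is the average of the vectors obtained by fixing the value of that source. The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, we can therefore give the source a distribution on at most $6^n+1$ values without changing $\Phi$. Do this for each of the at most $2^n$ sources in turn.

Now guess the equations as tables of total size $2^{O(n2^n)}$. The entries of $\Phi$ become polynomials of degree at most $2^n$ in the $2^{O(n)}$ unknown source probabilities. An existential sentence with $v$ unknowns and $s$ polynomials of degree $d$ can be decided in time $(sd)^{O(v)}$ times a polynomial in its length [Renegar, 1992]. For an expanded formula, $v$, $s$ and $d$ are at most exponential in the input length. For a table, they are polynomial in it. ∎

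## 4 Systems of Hidden Bits

All our lower bounds pass through the following problem.

**Definition 4.1.** A *system* consists of

- a finite set $B$ of Boolean variables, called bits;
- a Boolean circuit $\varphi$ with inputs $B$;
- a subset of $B$, whose elements are called *fair*;
- $k$ pairs $(B_{t,0},B_{t,1})$, each consisting of two disjoint subsets of $B$.

The $2k$ sets $B_w$, where $w=(t,0)$ or $w=(t,1)$, are the *sides*. Sides of different pairs may overlap.

A *solution* is a joint distribution of the bits in which $\varphi$ holds almost surely, each fair bit has mean $1/2$, and the two sides of each pair are independent.

A solution is *generated* if all bits are functions of mutually independent random variables, called seeds, with the following property: each side is a function of some set of seeds, and the two sides of a pair use disjoint sets.

A small number of pairs can express a large amount of independence.

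**Lemma 4.2.** Mutual independence of $r$ disjoint groups of bits can be expressed by $\lceil\log r\rceil$ pairs.

*Proof.* Number the groups by distinct binary strings of length $\lceil\log r\rceil$. Let $B_{t,b}$ be the union of the groups whose $t$th digit is $b$. Mutual independence clearly implies $B_{t,0}\perp B_{t,1}$.

Conversely, let $Z_p$ be the union of the groups with prefix $p$. Suppose that the $Z_p$ with $|p|=t-1$ are mutually independent. Then the $Z_{p0}$ are mutually independent, and so are the $Z_{p1}$. These two families are independent of each other by the $t$th pair. Hence all $Z_{p'}$ with $|p'|=t$ are mutually independent, and the claim follows by induction. ∎

The next lemma is the main tool. The table must be computed without knowing a solution, so it has to certify a solution while revealing nothing else about it.

**Lemma 4.3.** From a system $\mathcal S$ with $k$ pairs, one can compute in time $\mathrm{poly}(|\mathcal S|,2^k)$ a diagram with $O(k+\log|\mathcal S|)$ nodes and a table $P$ such that:

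1. an error model induces $P$ if and only if $\mathcal S$ has a solution;
2. if $\mathcal S$ has a generated solution, then a latent model induces $P$.

*Proof.* For each side $w$ and each $s\in B_w\cup\{\bot\}$, introduce a Boolean variable $s^w$. The variable $\bot^w$ will be a mask. Form a 3-CNF $\varphi'$ from the Tseitin clauses for $\varphi$ and clauses expressing
$$s^w=\bot^w\oplus s\qquad(s\in B_w).\tag{2}$$

Let $\Gamma$ be the graph obtained from $\varphi'$ by the textbook reduction to 3-colorability. It has a vertex $T$ and, for each variable $x$, a vertex $x$ not adjacent to $T$. A coloring *represents* the assignment in which $x$ is true exactly if $x$ has the color of $T$. We need two properties of the reduction:

- Every satisfying assignment is represented by a proper 3-coloring.
- Each clause has a subgraph of constant size, containing $T$, such that any 3-coloring that is proper on this subgraph represents an assignment satisfying the clause.

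*The diagram.* There are $3\ell$ *selector* nodes, with $\ell=O(\log|\mathcal S|)$. They spell a triple $(u,v,s)$, where $u,v$ are vertices of $\Gamma$ and $s\in B\cup\{\bot\}$. The other nodes are *responders*:

- a pair of nodes $A$, whose parents are the bits of $u$;
- a pair of nodes $A'$, whose parents are the bits of $v$;
- for each side $w$, a node $W_w$ whose parents are the bits of $s$.

Three of the four values of $A$ and $A'$ stand for colors. The selectors form a bidirected clique. Any two responders are joined by a bidirected edge, except for the $k$ pairs $W_{t,0},W_{t,1}$. There are no other edges. Note that the diagram depends only on $k$ and $\ell$.

*The table.* The selectors are uniformly distributed on the following distinct triples, which we call *tests*.

| Test | Triple | Requirement |
|---|---|---|
| vertex $u$ | $(u,u,\bot)$ | $A=A'$ |
| edge $uv$ | $(u,v,\bot)$ | $A\neq A'$ |
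| fair bit $b$ | $(b,T,\bot)$ | $A=A'$ with probability $1/2$, independently of $W$ |
| link $(w,s)$, for $s\in B_w\cup\{\bot\}$ | $(s^w,T,s)$ | $A=A'$ if and only if $W_w=1$ |

Given any test, $W=(W_w)_w$ is uniform on $\{0,1\}^{2k}$. Given also $W$ and $[A=A']$, the pair $(A,A')$ is uniform among the equal, or among the unequal, pairs of colors. This determines $P$. Its entries have the common denominator $12\cdot4^k$ times the number of tests.

*From a solution to a model.* Draw the bits from the solution. Draw independent uniform masks $\bot^w$, and define the $s^w$ by (2). Take a proper coloring representing the resulting satisfying assignment of $\varphi'$, and apply an independent uniform permutation to its colors.

The errors of $A$ and $A'$ are this coloring, and these nodes output the colors of $u$ and $v$. The error of $W_w$ consists of $\bot^w$ and the bits in $B_w$. This node outputs $\bot^w\oplus s$ if $s\in B_w$, and $\bot^w$ otherwise. The selectors share an independent uniform test as their error.

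The masks make $W$ uniform and independent of the bits in $B$. The permutation makes the colors uniform subject to the value of $[A=A']$. All four requirements hold, so the model induces $P$.

Let $I,J$ be disjoint node sets with no bidirected edge between them. At most one of them contains selectors. If both contain responders, these responders are exactly $W_{t,0}$ and $W_{t,1}$ for some $t$. In all cases $U_I\perp U_J$, so we have an error model.

If the solution is generated, attach each seed to $A$, $A'$ and the nodes $W_w$ whose sides use it. These nodes form a clique. Attach $\bot^w$ to $A,A',W_w$, and attach the permutation to $A,A'$. This gives a latent model.

*From a model to a solution.* Suppose an error model induces $P$. Let $A(u)$, $A'(v)$ and $W_w(s)$ be the outputs of the responders for the indicated values of their parents. These are random variables on one probability space. The errors of the selectors are independent of those of the responders. Hence, for each test, $(A(u),A'(v),W(s))$ has the law that $P$ prescribes for it.

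By the vertex and edge tests, $A(\cdot)$ and $A'(\cdot)$ are almost surely the same proper 3-coloring. The assignment it represents satisfies $\varphi'$, and hence $\varphi$. The fair bits have mean $1/2$ by their tests. The link tests give $s^w=W_w(s)$ almost surely. By (2),
$$s=W_w(s)\oplus W_w(\bot)\qquad(s\in B_w).$$
So the side $B_w$ is almost surely a function of the error of $W_w$. The errors of $W_{t,0}$ and $W_{t,1}$ are independent, and therefore so are $B_{t,0}$ and $B_{t,1}$. ∎

## 5 Proof of the Main Theorem

Membership was shown in Proposition 3.1. By Lemma 4.3, the following proposition completes the proof of Theorem 1.1(1).

**Proposition 5.1.** The problem of Fact 2.2 reduces in polynomial time to the solvability of systems with logarithmically many pairs.

*Proof.* The system has the following bits:

- a type $\tau\in\{0,\dots,7\}$, an index $j\in\{0,1\}^M$ and a number $\kappa\in\{0,\dots,31\}$;
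- three addresses $a_1,a_2,a_3\in\{0,1\}^N$, jointly denoted by $a$;
- three value bits $\beta_1,\beta_2,\beta_3$;
- an output bit $o$.

All bits except the $\beta_i$ are fair. By Lemma 4.2, $O(\log(M+N))$ pairs express the following conditions:

(i) The individual bits of $\tau,j,\kappa,a$ are mutually independent.

(ii) The groups $(\tau,j,\kappa)$, $(a_1,\beta_1)$, $(a_2,\beta_2)$, $(a_3,\beta_3)$ are mutually independent.

(iii) $o\perp(\tau,j,a)$.

Put $\sigma_i=2\beta_i-1$, and define
$$g(\tau,j,a;\sigma)=\begin{cases}
[a_1=a_2]\,(\sigma_1-\sigma_2)&\tau=0,\\
[a_1=a_3]\,(\sigma_1-\sigma_3)&\tau=1,\\
[a_1=C_0(j)]\,(\sigma_1-1)&\tau=2,\\
[a=(C_1(j),C_2(j),C_3(j))]\,(\sigma_1+\sigma_2-\sigma_3)&\tau=3,\\
[a=(C_4(j),C_5(j),C_6(j))]\,(\sigma_1\sigma_2-8\sigma_3)&\tau=4,\\
0&\tau\ge5.
\end{cases}$$
This is an integer of absolute value at most 9. The circuit $\varphi$ checks that $o=[\kappa<16+g]$.

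Consider a solution. By (i) and fairness, $(\tau,j,\kappa,a)$ is uniform. So we can define
$$\xi_i(e)=\mathbb E[\sigma_i\mid a_i=e]\in[-1,1].$$
Condition on $(\tau,j,a)$. By (i) and (ii), $\kappa,\sigma_1,\sigma_2,\sigma_3$ are then independent, $\kappa$ is uniform, and $\sigma_i$ has mean $\xi_i(a_i)$. Since $g$ is multilinear in $\sigma$,
$$\mathbb P(o=1\mid\tau,j,a)=\frac12+\frac1{32}\,g\big(\tau,j,a;\xi_1(a_1),\xi_2(a_2),\xi_3(a_3)\big).\tag{3}$$
By (iii) and the fairness of $o$, the last term vanishes for all $\tau,j,a$. Types 0 and 1 give $\xi_1=\xi_2=\xi_3$. Types 2, 3 and 4 then say that $x_e=\xi_1(e)/8$ satisfies (1).

Conversely, let $(x_e)$ be a solution of (1) in $[-\frac18,\frac18]$. Draw $(\tau,j,\kappa,a)$ uniformly. Draw the $\beta_i$ independently with means $(1+8x_{a_i})/2$, and compute $o$. Then (i), (ii) and (3) hold, and the last term of (3) vanishes. Thus $o$ is fair and (iii) holds. ∎

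To obtain the second part, we add a switch that turns the equations off. The switch will be invisible in the table, but it will determine a causal effect.

*Proof of Theorem 1.1(2).* Extend the system by bits $h,h'$, the pair $(\{h\},\{h'\})$ and the condition $h=h'$. In a solution, $h$ is independent of itself and hence constant. Replace $g$ by $h\cdot g$. There is always a solution with $h=0$. There is one with $h=1$ exactly if the instance of Fact 2.2 is solvable.

Next add $r$ mutually independent fair bits, read as a number $\theta$. For $z=1,\dots,2^r-1$, add bits defined through $\varphi$ by
$$d_z=[\theta\in\{0,z\}],\qquad e^*=h\oplus[\theta=0],\qquad e_z=d_z\wedge e^*.$$
For either value of $h$, the pair $(d_z,e_z)$ has the same law. It equals $(1,1)$ and $(1,0)$ with probability $\varepsilon=2^{-r}$ each, and $(0,0)$ otherwise.

Apply the construction of Lemma 4.3. Add $r$ nodes, spelling a number $z$, to the clique of selectors. Add a responder $X$ whose parents are these nodes, and a responder $Y$ whose only parent is $X$. Join each of $X$ and $Y$ to all other responders by bidirected edges.

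In the old tests, set $z=0$ and $X=Y=0$. For every $z\ne0$, add the tests $(d_z,T,\bot,z)$ and $(e_z,T,\bot,z)$. In both, $(X,Y)$ has the law just described and is independent of the uniform vector $W$. The first requires $[A=A']=X$, and the second requires $[A=A']=Y$. The colors are otherwise uniform, as before.

Every solution yields an error model inducing this table. We let $X$ output $d_z$, with $d_0=0$, and let $Y$ output $X\wedge e^*$.

Conversely, take any error model inducing the table. The old tests yield a solution. The new tests give
$$X(z)=d_z\quad\text{and}\quad Y(X(z))=e_z$$
almost surely, for all $z\neq0$. For each value of $\theta$, some $z\ne0$ has $d_z=1$. Hence $Y(1)=e^*$ almost surely, and
$$\mathbb P(Y{=}1\mid do(X{=}1))=\mathbb P(e^*=1)=\begin{cases}\varepsilon&\text{if }h=0,\\1-\varepsilon&\text{if }h=1.\end{cases}$$
The set of attainable values is therefore $\{\varepsilon,1-\varepsilon\}$ if the instance is solvable, and $\{\varepsilon\}$ otherwise. ∎

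## 6 Satisfiability under a Given Diagram

The diagrams of Lemma 4.3 are exponentially smaller than the systems they encode. To prove Theorem 1.2, we compress the tables as well. We first need systems that also work for latent models.

**Lemma 6.1.** For every problem in NEXP there is a polynomial-time map to systems with logarithmically many pairs, such that yes instances have a generated solution and no instances have no solution.

*Proof.* It is NEXP-complete to decide whether a graph on $\{0,1\}^N$, given by an adjacency circuit, is 3-colorable [Papadimitriou and Yannakakis, 1986].

Take addresses $a,a'\in\{0,1\}^N$ whose bits are fair and, by Lemma 4.2, mutually independent. Take two-bit strings $\chi,\chi'$ and require $(a,\chi)\perp(a',\chi')$. The circuit checks that $\chi,\chi'$ are colors, that they agree if $a=a'$, and that they differ if $a,a'$ are adjacent.

A proper coloring gives a generated solution whose seeds are the address bits. Conversely, in any solution the support of $(a,\chi,a',\chi')$ is the product of the supports of its two halves, and every address occurs in each half. The equality check forces each address to have one color, the same in both halves. The adjacency check makes this coloring proper. ∎

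**Lemma 6.2.** Suppose that a string $I$ determines a table $P(x)=\nu(x)/\sum_{x'}\nu(x')$ over variables $X_1,\dots,X_n$, where $n$ is a given polynomial in $|I|$. Suppose that the nonnegative integers $\nu(x)$ have polynomially many bits and are computable in time $2^{\mathrm{poly}(|I|)}$. Then one can compute in polynomial time a formula $\psi\in\mathcal L_{prob}$, with auxiliary variables, such that:

1. every distribution satisfying $\psi$ has marginal $P$ on $X_1,\dots,X_n$;
2. the product of $P$ with some distribution of the auxiliary variables satisfies $\psi$.

*Proof.* Let $i$ range over numbers with enough bits that $\nu(x)=\sum_i[i<\nu(x)]$. The tableau construction gives an acyclic circuit of exponential size, without inputs, that computes all the bits $[i<\nu(x)]$. Its gates are named by strings $g\in\{0,1\}^M$, with $M$ polynomial. Gate $0$ is the constant 0. Every other gate $g$ is the NAND of two gates $L(g)$ and $R(g)$. The bit $[i<\nu(x)]$ appears at a gate $O(x,i)$. Circuits for $L$, $R$ and $O$ can be constructed in polynomial time.

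Use auxiliary variables $E,Z_0,\dots,Z_M$, and require $\mathbb P(E{=}1)=1$. For a dummy variable $b$, we then have $\mathbb P(E{=}b)=b$ and $\mathbb P(\neg(E{=}b))=1-b$. So any Boolean function of three dummy variables is a term of constant size. It follows that the indicator of a predicate given by a polynomial-size circuit is a term of polynomial size: sum, over all values of its gates, the product of the output value and the indicators that each gate is correct.

Put
$$V(g)=2^M\,\mathbb P(Z_0{=}1,\ Z_1\cdots Z_M{=}g),\qquad N(x)=\sum_{i,g}[O(x,i)=g]\,V(g).$$
The factor $2^M$ is written as a product of $M$ terms $1+1$. The remaining conjuncts of $\psi$ are $V(0)=0$ and
$$\sum_{g,g',g''}[g\ne0,\ L(g)=g',\ R(g)=g'']\,\big(V(g)+V(g')V(g'')-1\big)^2=0,$$
$$\sum_x\Big(\mathbb P(X{=}x)\sum_{x'}N(x')-N(x)\Big)^2=0.$$
No subtraction is needed, since $\sum c\,(s-t)^2=0$ with $c\ge0$ can be written as $\sum c\,(s^2+t^2)\le2\sum c\,st$.

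By induction along the circuit, the first equation forces $V(g)$ to be the value of gate $g$. Then $N=\nu$, and the second equation forces the marginal $P$. For part 2, let $E=1$, let $Z_1\cdots Z_M$ be uniform, and let $Z_0$ be the value of the gate they name. ∎

*Proof of Theorem 1.2.* The upper bounds are Propositions 3.1 and 3.2. It remains to prove hardness for $\mathcal L_{prob}$ and the separation.

Let $\Pi$ be in 2NEXP, or in $\mathrm{2NEXP}_{\rm real}$. Padding its instances to exponential length gives a problem in NEXP, or by Fact 2.1 in succ∃ℝ. Apply Lemma 6.1 in the first case and Proposition 5.1 in the second, followed by Lemma 4.3.

This maps an instance $I$ in exponential time to a diagram $\mathcal G$ and a table $P$. We have $I\in\Pi$ exactly if $P$ is induced by a latent model in the first case, or by an error model in the second. The parameters $k$ and $\ell$ are polynomially bounded in $|I|$. By adding empty pairs and unused selector values, we can make both equal to a fixed polynomial. Then $\mathcal G$ is computable in polynomial time.

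The entries of $P$ have a common denominator with polynomially many bits, so Lemma 6.2 gives a formula $\psi$. Add its auxiliary variables to $\mathcal G$ as a separate bidirected clique, which can have any distribution. In either reading, a model of the enlarged diagram satisfying $\psi$ exists exactly if a model of $\mathcal G$ induces $P$. This proves hardness.

Finally, suppose that the problem for error models is in succ∃ℝ. Then $\mathrm{2NEXP}_{\rm real}\subseteq$ succ∃ℝ. Take any problem decidable in deterministic triply exponential time. After exponential padding, it is decidable in doubly exponential time, and so it lies in succ∃ℝ. The unpadded problem is then in
$$\mathrm{2NEXP}_{\rm real}\subseteq\text{succ}\exists\mathbb R\subseteq\mathrm{EXPSPACE}.$$
It is thus decidable in doubly exponential time, which contradicts the time hierarchy theorem. ∎

## 7 Hardness of Approximation

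The reductions above rely on events of exponentially small probability, such as the equality of two random addresses. They do not give a constant gap. We replace them by games whose provers are restricted only in which sources they see.

**Definition 7.1.** A *game* has independent uniform bit strings $z_1,\dots,z_r$, called its sources, a list of oracles, and a verifier. Each oracle has a *view* $D\subseteq\{1,\dots,r\}$ and an *address length* $d\ge0$.

A strategy assigns to each oracle, for each value of $z_D$, a function $\{0,1\}^d\to\{0,1\}$. The verifier is a circuit. From $z$ it computes a list of queries, each to a predetermined oracle. It then accepts or rejects, based on $z$ and the answers. The *value* of the game is the maximum acceptance probability over all strategies.

An oracle of address length 0 is a *label*: a single bit that depends only on its view.

From now on, $m$ is the length of the instance being reduced. Polylogarithmic means $(\log m)^{O(1)}$, and quasi-polynomial means $2^{(\log m)^{O(1)}}$. We assume that $m$ is large, since short instances can be solved directly. The following two propositions are proved in the appendix.

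**Proposition 7.2.** For every problem in NEXP there is a quasi-polynomial-time map to games in which all oracles are labels, and the numbers of sources and of distinct views are polylogarithmic. Yes instances have value 1, and no instances have value at most $1/2$.

**Proposition 7.3.** These games can be mapped in quasi-polynomial time to a diagram with polylogarithmically many nodes and a table $P$, with the following property for some $\delta\ge(\log m)^{-O(1)}$. If the value is 1, a latent model induces $P$. If the value is at most $1/2$, every latent model induces a distribution at total variation distance at least $\delta$ from $P$.

*Proof of Theorem 1.3.* Apply both propositions. Take $t=\lceil2\delta^{-2}\ln(1/\varepsilon)\rceil$ disjoint copies of the diagram and the table $P^{\otimes t}$. The number of nodes satisfies $n\le(\log m)^C$ for some constant $C$, so the table can be written in quasi-polynomial time. Yes instances remain compatible.

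A latent model of the union induces a product $Q_1\otimes\dots\otimes Q_t$. For a no instance, each $Q_i$ is at distance at least $\delta$ from $P$. The affinity $\mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ is multiplicative under products. It is related to the total variation distance by
$$1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}.$$
So the distance between the two products is at least $1-(1-\delta^2)^{t/2}\ge1-\varepsilon$.

For the last claim, start from a problem in NEXP that is not in $\mathrm{NTIME}(2^m)$. One exists by the nondeterministic time hierarchy theorem. With $\gamma=1/(2C)$, an algorithm of the excluded kind would decide it in time $2^{2^{\sqrt{\log m}}}$ times a quasi-polynomial. This is $2^{o(m)}$, a contradiction. ∎

**Remark 7.4.** Hardness of approximation does not depend on zeros in the table. For $\varepsilon<1/3$, mix the table with the uniform distribution, giving the latter weight $\varepsilon$. The result is strictly positive. Its distance from the latent models is at most $\varepsilon$ in the yes case and at least $1-2\varepsilon$ in the no case.

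## 8 Discussion

With correlated errors, a diagram and an explicit table already have the full complexity of succ∃ℝ. Replacing the table by a formula with summation adds another exponential.

The two readings of a diagram lead to different classes for a concrete reason. For latent models, Carathéodory's theorem leaves only polynomially many real parameters in the length of the table. In error models, exponentially many can be constrained at once, as in (3). In particular, Theorem 1.1(1) does not carry over to latent models unless NEXP = succ∃ℝ.

Several questions remain open. We do not know whether Theorem 1.1 holds for strictly positive tables. We do not know whether Theorem 1.3 holds for error models, or under polynomial-time reductions. Our constructions also use hidden variables with many children, so they do not cover the narrower reading in which each hidden variable has at most two.

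## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- S. Arora, S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM*, 1998.
- L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.
- A. Balke, J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.
- M. Ben-Or, S. Goldwasser, J. Kilian, A. Wigderson. Multi-prover interactive proofs: how to remove intractability assumptions. *STOC*, 1988.
- M. Bläser, J. Dörfler, M. Liśkiewicz, B. van der Zander. The existential theory of the reals with summation operators. *ISAAC*, 2024. arXiv:2405.04697.
- M. Bläser, J. Dörfler, M. Liśkiewicz, B. van der Zander. Probabilistic and causal satisfiability: constraining the model. *ICALP*, 2025. arXiv:2504.19944.
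- B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.
- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, I. Shpitser. An automated approach to causal inference in discrete settings. *JASA*, 2024.
- R. Fagin, J. Halpern, N. Megiddo. A logic for reasoning about probabilities. *Information and Computation*, 1990.
- T. Fritz. Beyond Bell's theorem: correlation scenarios. *New J. Phys.*, 2012.
- D. Geiger, C. Meek. Quantifier elimination for statistical problems. *UAI*, 1999.
- O. Goldreich, S. Micali, A. Wigderson. Proofs that yield nothing but their validity. *J. ACM*, 1991.
- D. Ibeling, T. Icard, M. Mossé. On probabilistic and causal reasoning with summation operators. arXiv:2405.03069, 2024.
- M. Mossé, D. Ibeling, T. Icard. Is causal reasoning harder than probabilistic reasoning? *Review of Symbolic Logic*, 2022.
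- C. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 1986.
- J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.
- I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 1991.
- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.
- D. Rosset, N. Gisin, E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 2018.
- R. Rubinfeld, M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 1996.
- B. van der Zander, M. Bläser, M. Liśkiewicz. The hardness of reasoning about probabilities and causality. *IJCAI*, 2023. arXiv:2305.09508.
- M. Zaffalon, A. Antonucci, R. Cabañas. Causal expectation-maximisation. arXiv:2011.02912, 2020.
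- J. Zhang, J. Tian, E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.
- Q. Zhao. On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048, 2025.

# Appendix

## A Missing Proofs in Section 7

### A.1 Proof of Proposition 7.2

By Babai et al. [1991], every problem in NEXP has a nonadaptive probabilistic polynomial-time verifier with access to an exponentially long proof. It has perfect completeness and soundness error $1/3$. This is a game of polynomial size with one source and one oracle, whose view is empty. We shorten its addresses using the following standard codes.

**Fact A.1** [Rubinfeld and Sudan, 1996; Arora et al., 1998]. There is an integer $c\ge1$ such that, for each $a\ge2$, there is a code of words $\{0,1\}^{ca}\to\{0,1\}^{ca}$ with these properties.

1. Distinct codewords differ in at least half of their positions.
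2. There is a polynomial-time map $\iota:\{0,1\}^a\to\{0,1\}^{ca}$ such that each $f:\{0,1\}^a\to\{0,1\}$ has a codeword whose symbol at $\iota(u)$ has first bit $f(u)$, for all $u$.
3. For each $h$, there is a nonadaptive randomized procedure $\mathrm{Read}^H(p)$ running in time $\mathrm{poly}(a,h)$. If $H$ is a codeword, it always returns $H(p)$. For every word $H$ there is a codeword $\hat H$ such that, for each $p$, it returns $\hat H(p)$ or "fail" with probability at least $1-2^{-h}$.

These are Reed–Muller codes in $O(a/\log a)$ variables over a field of size $\mathrm{poly}(a)$. The procedure is a low-degree test followed by self-correction. We treat an oracle with symbols as answers as $ca$ Boolean oracles with the same view.

**The shortening step.** Put $h=\lceil\log^3m\rceil$. Choose $a\ge2$ and a set of oracles of address length at least $a$. Write their addresses as $(u,v)$ with $|u|=a$. Change the game as follows.

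- Add sources $p_1,\dots,p_h\in\{0,1\}^{ca}$, and one source holding the coins of Read.
- Replace each chosen oracle $O$, with view $D$, by oracles $O^1,\dots,O^h$. The oracle $O^i$ sees $D$ and $p_i$, takes the address $v$, and returns a symbol.
- For each query $(u,v)$ to $O$ in the verifier's list, add an oracle $H$ of address length $ca$ that returns symbols. It sees all old sources and none of the new ones.

To answer this query, the verifier computes $\mathrm{Read}^H$ at $\iota(u),p_1,\dots,p_h$. It rejects if a call fails, or if the result at some $p_i$ differs from $O^i(v)$. Otherwise, it uses the first bit of the result at $\iota(u)$ as the answer. All new queries depend only on the sources.

**Lemma A.2.** The step preserves value 1. If the old verifier makes $Q$ queries, the step increases the value by at most $Q\big((h+1)2^{-h}+(3/4)^h\big)$.

*Proof.* Given a perfect strategy, let $O^i(v)$ be the symbol at $p_i$ of the codeword of $O(\cdot,v)$. Let $H$ be this codeword for the $v$ of its query. This is allowed because $v$ is a function of the old sources. The new strategy is perfect.

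Now take any strategy for the new game. Fix a chosen oracle $O$, a value of $z_D$ and a string $v$. Let $R_i(p)$ be the answer of $O^i$ at $v$ when $p_i=p$. For a codeword $K$, put
$$\alpha(K)=\prod_{i=1}^h\Pr_p\,[R_i(p)=K(p)].$$
For distinct codewords $K$ and $K'$, the two $i$th factors sum to at most $3/2$. Hence $\alpha(K)\alpha(K')\le(3/4)^{2h}$. Let $K^*$ maximize $\alpha$. Every other codeword then has $\alpha\le(3/4)^h$.

Define $O(u,v)$ as the first bit of $K^*(\iota(u))$. This depends only on $z_D$, $u$ and $v$. Together with the unchanged oracles, it gives a strategy for the old game.

Fix the old sources and one query. This fixes $H$ and $\hat H$. Except with probability $(h+1)2^{-h}$, each call to Read fails or returns the corresponding symbol of $\hat H$. Outside this exception, the verifier can continue with an answer other than $O(u,v)$ only if $\hat H\ne K^*$ and $\hat H(p_i)=R_i(p_i)$ for all $i$. This has probability at most $(3/4)^h$. A union bound over the queries finishes the proof. ∎

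**Iterating the step.** We work in phases to keep the number of views small. Let $d$ be the largest address length at the start of a phase, and suppose $d>4c$. Put $a=\lceil d/(4c)\rceil$. Pad all positive address lengths to $4ca$, which does not change the value.

Apply the step $4c$ times. The first time, choose all oracles of positive address length. Each later time, choose only the oracles $O^i$ created by the preceding step. At the end, these descendants are labels. The only other oracles created in the phase and still present are the oracles $H$. Their address length is $ca\le d/4+c<d/2$.

All oracles $H$ from one step have the same view. Thus every phase starts with at most $4c$ distinct views among the oracles of positive address length. It creates labels with at most $4c\,h^{4c}$ distinct views.

After $O(\log m)$ phases we have $d\le4c$. We then replace each remaining oracle by its constantly many entries, all of which the verifier reads. Now every oracle is a label, and the numbers of sources and of views are polylogarithmic.

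Each step multiplies the size of the game by at most $\mathrm{poly}(m)$, so the final size is $2^{O(\log^2m)}$. By Lemma A.2 and the choice of $h$, value 1 is preserved, and the total increase in value is $o(1)$. ∎

### A.2 Proof of Proposition 7.3

We need two known results and an elementary lemma.

**Fact A.3** (assignment testers [Dinur, 2007]). From a circuit $\varphi$ with inputs $B$, one can compute in polynomial time a 3-CNF $\varphi_0$ over $B$ and auxiliary variables with the following properties. Each satisfying assignment of $\varphi$ extends to one of $\varphi_0$. If an assignment to $B$ has relative Hamming distance $\Delta$ from the satisfying assignments of $\varphi$, then each of its extensions violates an $\Omega(\Delta)$ fraction of the clauses. Here $\Delta=1$ if $\varphi$ is unsatisfiable.

A distribution has *min-entropy* at least $t$ if no value has probability above $2^{-t}$.

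**Fact A.4** (after Chor and Goldreich [1988]). Let $\rho,\rho'\in\mathbb F_{2^\mu}$ be independent, each of min-entropy at least $0.8\mu$. Any fixed set of at most $\mu/10$ bits of $\rho\rho'$ is within total variation distance $2^{-\mu/4}$ of uniform.

Indeed, each nonempty parity of these bits is a nondegenerate bilinear form. Its bias is at most $2^{-0.3\mu}$ by Lindsey's lemma. Parseval's identity then bounds the distance by $2^{\mu/20}\,2^{-0.3\mu}$.

**Lemma A.5.** Let $Y$ be a finitely valued function of independent sources. Suppose that, for $j=1,\dots,t$, it agrees with some function of the sources in a set $\Lambda_j$ except with probability $\eta_j$. Then it agrees with some function of the sources in $\bigcap_j\Lambda_j$ except with probability at most $2\sum_j\eta_j$.

*Proof.* Partition the sources outside the intersection into sets $M_j$ with $M_j\cap\Lambda_j=\emptyset$. Resample $M_1,\dots,M_t$ in turn. Step $j$ does not change the function of $\Lambda_j$, so it changes $Y$ with probability at most $2\eta_j$. By averaging, we can fix the resampled values so that the final value differs from the original one with probability at most $2\sum_j\eta_j$. The final value is then a function of the sources in the intersection. ∎

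**The system.** Let $\mu$ be the least power of two that is at least $m$ and at least ten times the size of the game. For each source of the game, take two *raw strings* of $\mu$ bits, and compute the source as a prefix of their product in $\mathbb F_{2^\mu}$. Call the raw strings $\rho_1,\dots,\rho_R$. We regard a view as the set of raw strings belonging to its sources.

Let $\mathcal D$ consist of all views and all singletons $\{s\}$ with $1\le s\le R$. For $D\in\mathcal D$, let $y_D$ be the possibly empty list of labels with view $D$. Let Enc be a polynomial-time binary code of constant rate and constant relative distance, for messages padded to length $(R+1)\mu$.

The bits of the system are the raw strings, the labels, and two new blocks $B_{D,0},B_{D,1}$ for each $D\in\mathcal D$. The circuit $\varphi$ checks that the verifier accepts and that
$$B_{D,0}=\mathrm{Enc}\big(y_D,(\rho_s)_{s\in D}\big),\qquad B_{D,1}=\mathrm{Enc}\big((\rho_s)_{s\notin D}\big).$$
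The raw bits are fair. There are two kinds of pairs:

- for each $D\in\mathcal D$, the pair $(B_{D,0},B_{D,1})$;
- for each $t\le\log\mu$, the pair $(B_{t,0},B_{t,1})$ that divides the raw bits according to the $t$th digit of their position within their string.

The number $k$ of pairs is polylogarithmic, and so is $|B|/\mu$. If the game has value 1, the system has a generated solution whose seeds are the raw bits.

**The diagram and the table.** We use the construction of Lemma 4.3 with two changes. First, $\varphi_0$ from Fact A.3 replaces the Tseitin clauses. Second, we change the distribution of the tests. Group the tests into *checks* of constant size, arranged in $2k+2$ families:

- One family has a check for each clause of $\varphi_0$. It consists of the vertex and edge tests of the clause's subgraph.
- For each side $w$, a family has a check for each $s\in B_w$. It consists of the links $(w,s)$ and $(w,\bot)$, and the vertex and edge tests for the clauses of the corresponding equation (2).
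- One family has a check for each fair bit. It consists of the test of that bit and the vertex test of $T$.

Choose a family, then a check in it, then a test in the check, each uniformly. The laws prescribed for the tests are unchanged.

The diagram has polylogarithmically many nodes, and the table $P$ is computable in quasi-polynomial time. If the game has value 1, the latent model constructed in Lemma 4.3 induces $P$.

**Soundness.** Suppose a latent model induces a distribution within distance $\delta$ of $P$. Call a quantity *small* if it is at most $\delta$ times a polylogarithmic factor that depends neither on $\delta$ nor on the model. Only finitely many such bounds occur below. We choose $\delta=(\log m)^{-C'}$, with $C'$ so large that all of them are $o(1)$. We will show that the game has value $1-o(1)$.

*Step 1: an almost satisfying assignment.* For a test $q=(u,v,s)$, let $\delta_q$ be the distance between the law of $(A(u),A'(v),W(s))$ in the model and the prescribed law. The selectors are independent of the errors of the responders. Replacing their distribution by the prescribed one changes the induced distribution by at most $\delta$. So the average of $\delta_q$ under the prescribed distribution is at most $2\delta$. Within any one family, the sum of $\delta_q$ over the tests of a check therefore has average $O(k\delta)$.

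Assign to each Boolean variable $x$ the value $[A(x)=A(T)]$, and let $b$ be the resulting random assignment to $B$. A test $q$ has an outcome of prescribed probability zero with probability at most $\delta_q$. If no test of a check has such an outcome, the argument of Lemma 4.3 applies to that check. We obtain the following.

(a) The expected fraction of violated clauses of $\varphi_0$ is small. By Fact A.3, $\varphi$ is satisfiable. Let $b^*$ be a satisfying assignment nearest to $b$. The expected Hamming distance between $b$ and $b^*$, divided by $\mu$, is small.

(b) For a side $w$, put $b^w=(W_w(s)\oplus W_w(\bot))_{s\in B_w}$. The expected distance between $b^w$ and the restriction of $b$ to $B_w$, divided by $\mu$, is small. By (a), the same holds with $b^*$ in place of $b$.

(c) The sum of $|\Pr[b_i=1]-\frac12|$ over all raw bits $i$, divided by $\mu$, is small.

Write $\rho_s^*$ and $y_D^*$ for the corresponding parts of $b^*$.

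*Step 2: the labels respect their views.* Let $\Lambda_w$ be the set of sources of the latent model whose cliques contain $W_w$. Then $b^w$ is a function of $\Lambda_w$. The two sides of a pair have disjoint sets $\Lambda_w$.

Decode $b^{D,0}$ and $b^{D,1}$ to the nearest codewords. The code has distance $\Omega(\mu)$. By (b) and Markov's inequality, the decoded messages are those of $b^*$ except with small probability. Let $\hat y_D$ be the decoded labels. They are a function of $\Lambda_{D,0}$.

For each raw string $s$, put
$$I_s=\bigcap_{D\in\mathcal D,\ s\in D}\Lambda_{D,0}\ \cap\bigcap_{D\in\mathcal D,\ s\notin D}\Lambda_{D,1}.$$
Each of the sets being intersected determines $\rho_s^*$ except with small probability. By Lemma A.5, there is a function $\hat\rho_s$ of $I_s$ that equals $\rho_s^*$ except with small probability.

The sets $I_s$ are pairwise disjoint, because $\mathcal D$ contains the singletons. So the strings $\hat\rho_s$ are independent. Moreover,
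$$I_s\cap\Lambda_{D,0}=\emptyset\qquad\text{whenever }s\notin D.\tag{4}$$
There are only polylogarithmically many raw strings and views. By a union bound, $(\hat\rho,\hat y)=(\rho^*,y^*)$ except with small probability. When this equality holds, the verifier accepts $(\hat\rho,\hat y)$.

*Step 3: the sources of the game are almost uniform.* Fix a raw string $s$. For a position $i$ with binary digits $i_t$, put $J_i=\bigcap_t\Lambda_{t,i_t}$. These sets are pairwise disjoint.

Apply Lemma A.5 to each bit of the $s$th raw string of $b$, and sum the errors using (b). We obtain a string $\tilde\rho_s$ whose $i$th bit is a function of $J_i$, and whose expected relative distance from that raw string is small. By (a) and Step 2, its expected relative distance from $\hat\rho_s$ is small too.

The bits of $\tilde\rho_s$ are independent. Let $\epsilon_i$ be the absolute deviation of the mean of its $i$th bit from $1/2$. By (c) and the preceding paragraph, the average of the $\epsilon_i$ is small. So $\tilde\rho_s$ has min-entropy
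$$\mu-\sum_i\log(1+2\epsilon_i)\ \ge\ 0.95\mu.$$

Let $\mathcal E$ be the event that $\hat\rho_s$ and $\tilde\rho_s$ differ in at most $0.01\mu$ positions. By Markov's inequality, it fails with small probability. A Hamming ball of this radius has at most $2^{0.09\mu}$ points. Hence, for every $x$,
$$\Pr[\hat\rho_s=x\text{ and }\mathcal E]\le2^{0.09\mu}\,2^{-0.95\mu}=2^{-0.86\mu}.$$
Conditioning on $\mathcal E$ shows that the law of $\hat\rho_s$ is at small distance from a law of min-entropy at least $0.8\mu$. The $\hat\rho_s$ are independent. By Fact A.4, the tuple $\hat z$ of game sources computed from them is at distance $o(1)$ from uniform.

*Step 4: a strategy.* Fix the sources of the latent model outside $\bigcup_sI_s$ to values that do not decrease the acceptance probability. This does not affect $\hat z$.

For a game source $\hat z_j$ computed from raw strings $s$ and $s'$, let $\lambda^j$ be the tuple of sources in $I_s\cup I_{s'}$. The tuples $\lambda^j$ are independent, and $\hat z_j$ is a function of $\lambda^j$. We can therefore sample $\lambda^j$ as follows. For each value of $\hat z_j$, draw in advance one sample from the conditional law of $\lambda^j$, choosing it arbitrarily if the value has probability zero. Then draw $\hat z_j$ and use the corresponding sample.

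Fix the advance samples, again without decreasing the acceptance probability. Now $\lambda^j$ is a function of $\hat z_j$. By (4), the labels $\hat y_D$ depend only on the game sources in their view, so they form a strategy. It wins with probability $1-o(1)$ when the sources are distributed as $\hat z$. By Step 3, it also wins with probability $1-o(1)$ on uniform sources.

The value of the game thus exceeds $1/2$, which proves the proposition. ∎
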